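\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\def\E{\mathbb E}\def\R{\mathbb R}\def\N{\mathbb N}
\def\Ac{\mathcal A}\def\Ec{\mathcal E}\def\Gc{\mathcal G}\def\Zc{\mathcal Z}
\def\Wc{\mathcal W}\def\Tc{\mathcal T}\def\Pc{\mathscr P}
\def\eps{\varepsilon}\def\one{\mathbf 1}\def\sg{\mathsf s}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ngl}{neg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Vanishing-Entropy Limits among Relaxed Equilibria under\\ Time Inconsistency: A Topological Classification}
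\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of the set of relaxed equilibria is reached by vanishing entropy regularization, in finite-horizon time-inconsistent mean field games with controlled drift and nondegenerate noise. For a frozen population flow, we determine all possibilities up to homeomorphism. The equilibria of the intra-personal game form a cell-like compact set, the vanishing-entropy limits form a subcontinuum of it, and there is no other restriction. Indeed, for every smooth positive non-exponential discount function, every such pair occurs in a one-dimensional problem with additive Brownian noise, smooth time-dependent coefficients, and action set $\{0,1\}$ or $[0,1]$. Thus the regularized equilibrium, although unique, may single out one point of a Hilbert cube of equilibria, or accumulate at all of them. The proof makes the successive selves of the agent simulate a neural network of infinite depth. Once mean field consistency is imposed, connectedness is lost as well: every nested pair of nonempty compact metric spaces occurs, already in a time-consistent game with two actions and a measurable drift.
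\end{abstract}

\section{Introduction}

A mean field game (MFG), in the sense of Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}, is solved in two stages. One finds the responses of a representative agent to a given population flow, and then asks that a response reproduce the flow. When preferences are time-inconsistent, the first stage is a game in its own right, played by the agent's successive selves \cite{Strotz}. In diffusion models this intra-personal game is described by a nonlocal equilibrium Hamilton--Jacobi--Bellman (HJB) equation \cite{BKM,Yong}, whose classical theory needs a regular maximizer of the Hamiltonian.

Two recent methods dispense with that requirement by allowing relaxed policies. The first adds an entropy reward, solves the regularized problem, and extracts a convergent subsequence as the entropy weight tends to zero. It was introduced for Markov decision processes in \cite{BHWZ}, and carried over to diffusions in \cite{WYZZ} and to MFGs in \cite{BWYZ}. The second, due to Wang and Zhou \cite{WZ}, applies a set-valued fixed-point theorem in the stable topology of Young measures. They present the two methods as complementary, which suggests a question: \emph{how do the two sets of equilibria compare?} The fixed points of \cite{WZ} are all the equilibria (Lemma \ref{lm:gap}), so the question is which subsets of an equilibrium set can be its set of vanishing-entropy limits.

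The closest work on the equilibrium set is by L\"u, Ma and Wang \cite{LMW}. Allowing controlled and partly degenerate diffusions, they show that the equilibrium cost profiles at a given initial point form a connected set. They also show that every smooth non-multiplicative discount function admits a smooth model with two equilibria. The regularized problem at a fixed entropy weight is solved in \cite{HYZ}, and its conditioning is studied in \cite{Wu}. For finite games, the logit equilibria select a Nash equilibrium generically \cite{MP}, and the subgame perfect equilibria under perfect information form a contractible set \cite{DRS}, whereas general Nash equilibrium sets are universal \cite{Datta}. Failure of convergence at zero temperature is known for Gibbs states \cite{CH} and for entropic optimal transport \cite{Gw}, where the cluster set is also shown to be connected. We know of no earlier description of the vanishing-entropy limit set under time inconsistency.

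In this paper we answer the question up to homeomorphism, for bounded data, controlled drift and uniformly elliptic noise. For a frozen flow, a pair of spaces $K_0\subset K$ occurs as the vanishing-entropy limits inside the equilibria if and only if $K$ is cell-like and $K_0$ is a subcontinuum (Theorem \ref{thm:main}). All these pairs occur in a simple effort model: the agent decides whether to pay a smooth cost $c(s,x)$ in order to add a smooth drift $\beta(s,x)$ to a scalar Brownian motion. The discount function may be any given smooth positive function that is not exponential. For the full MFG, every nested pair of nonempty compact metric spaces occurs (Theorem \ref{thm:mfg}); that example is time-consistent and has a discontinuous drift.

The main difficulty is the realization for a frozen flow. We must control \emph{all} equilibria of a nonlocal equation with a discontinuous nonlinearity, and its regularized solution at \emph{every} small entropy weight. We let the agent work only in thin boxes, arranged in layers that accumulate at one point of space-time. Each box acts as a neuron. It reads the marginal value created by the next layer, and time inconsistency makes its decision matter to the preceding layer. The coefficients can be smooth only if the signal that a box reads is far smaller than the one it emits, so we must also keep a box from reacting to itself. Entropy silences all layers beyond a certain depth. As its weight decreases, the layers switch on one at a time, and this lets us steer the regularized equilibrium.

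Several ingredients are borrowed. The policy topology, the stability of value functions and the verification argument come from \cite{WZ}. That the equilibrium set is cell-like is an analogue of Aronszajn's theorem for ordinary differential equations \cite{Ar}, and we use the cut-and-continue homotopy familiar from that theory. Our inverse limit argument is in the style of Brown \cite{Br}, and uses Cybenko's approximation theorem \cite{Cy}.

Section \ref{subsect:nota} fixes notation, and Section \ref{sec:model} defines the sets to be compared. Section \ref{sec:main} proves the necessary conditions, constructs the networks and the corresponding control problems, and ends with the two theorems.

\subsection{Notations}\label{subsect:nota}

Fix $T>0$, $\alpha\in(0,1)$ and $p=(d+2)/(1-\alpha)$. We write $\|\cdot\|_\alpha$ for the parabolic $\alpha$-H\"older norm on $[0,T]\times\R^d$, and $\Wc_2$ for the Wasserstein metric on $\Pc_2(\R^d)$. The constant $C$ may change from line to line. Let $G_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$ and $k_t(x)=tG_t'(x)=-xG_t(x)$. Then
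\begin{equation}\label{eq:heat}
|G_t'|\le Ct^{-1/2}G_{2t},\qquad \|\partial_tG'_t\|_{L^1}\le Ct^{-3/2},\qquad |k_t|\le1,\qquad k_{\theta^2t}(\theta x)=k_t(x)\quad(\theta>0).
\end{equation}

A \emph{continuum} is a nonempty compact connected metric space. A space is \emph{cell-like}, or an $R_\delta$-set, if it is homeomorphic to the intersection of a decreasing sequence of compact contractible metric spaces \cite{Hy}. Examples are the Hilbert cube and the non-separating plane continua, such as the pseudo-arc. We write $(Y,Y_0)\cong(K,K_0)$ if some homeomorphism $Y\to K$ maps $Y_0$ onto $K_0$.

\section{Model Setup}\label{sec:model}

The action space $U$ is a compact subset of a Euclidean space, with a reference probability measure $\varrho$ of full support. Let $\Ac$ be the set of Borel maps $\pi:[0,T]\times\R^d\to\Pc(U)$, identified when they agree a.e. It is compact and metrizable in the stable topology, in which $\pi^n\to\pi$ means that $\int_Uf\,d\pi^n\to\int_Uf\,d\pi$ weakly-$*$ in $L^\infty$ for each bounded Borel $f(s,x,a)$ that is continuous in $a$. A \emph{flow} is a $\frac12$-H\"older curve $m:[0,T]\to\Pc_2(\R^d)$. Flows carry the uniform metric.

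A tilde denotes integration of the action variable. Given $\pi$ and $m$, the state follows
\[
dX_s=\tilde b(s,X_s,m_s,\pi(s,X_s))\,ds+\sigma(s,X_s,m_s)\,dW_s .
\]
Let $\mu^{\pi,m}$ be its flow of laws from a fixed initial law $\nu$ with a finite moment of order greater than two. For $t\le s$ and $\lambda\ge0$, put
\[
V^{\pi,m}_\lambda(t,s,x)=\E_{s,x}\Big[\int_s^T\!\Big(\tilde r(t,l,X_l,m_l,\pi(l,X_l))-\lambda\delta(l-t)\KL(\pi(l,X_l))\Big)dl+F(t,X_T,m_T)\Big].
\]
Here $\KL$ is the relative entropy with respect to $\varrho$, which we require to be bounded if $\lambda>0$. For $\lambda=0$ we omit that term and the subscript, and set $J^{\pi,m}(t,x)=V^{\pi,m}(t,t,x)$.

\begin{Assumption}\label{as}
The functions $b,\sigma,r,F$ are bounded, Borel and Lipschitz in the measure argument. In addition, with all constants uniform in the other variables:
\begin{itemize}
\item[(i)] $b$ and $r$ are continuous in $a$, and $r$ is Lipschitz in $t$;
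\item[(ii)] $\sigma$ is H\"older in $s$ and Lipschitz in $x$, and $\sigma\sigma^T$ is uniformly elliptic;
\item[(iii)] $t\mapsto F(t,\cdot,m)$ is bounded and Lipschitz with values in $C^2_b(\R^d)$;
\item[(iv)] $\delta:[0,T]\to(0,\infty)$ is Lipschitz and $\delta(0)=1$.
\end{itemize}
No modulus of continuity in $a$ is required.
\end{Assumption}

\begin{Remark}
Assumption \ref{as} is in force throughout, and covers the data of \cite{WZ}. We display calendar time in $r$. In \cite{WZ} it enters the frozen problem through $m_s$: if $m_s$ is the Dirac mass at $s\in\R$, then $s$ is the mean of $m_s$. For normalized Lebesgue measure $\varrho$, the regularization is that of \cite{BWYZ}, up to a constant in the entropy that does not affect $D_xV_\lambda$.
\end{Remark}

For a fixed flow and a bounded function $P:[0,T]\times\R^d\to\R^d$, define
\[
H_P(t,x,a)=b(t,x,m_t,a)\cdot P(t,x)+r(t,t,x,m_t,a),\qquad
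\Gamma_\lambda P(t,x,da)=\frac{e^{H_P(t,x,a)/\lambda}\varrho(da)}{\int_Ue^{H_P(t,x,\cdot)/\lambda}d\varrho}.
\]

\begin{Definition}\label{def}
Let $\pi'\otimes_{t,\eps}\pi$ equal $\pi'$ at times in $[t,t+\eps]$ and $\pi$ at other times.
\begin{itemize}
\item[(a)] The set $E(m)$ of \emph{equilibria for the flow $m$} consists of the $\pi\in\Ac$ such that
\[
\limsup_{\eps\downarrow0}\eps^{-1}\big(J^{\pi'\otimes_{t,\eps}\pi,m}(t,x)-J^{\pi,m}(t,x)\big)\le0\qquad\text{for all }t<T,\ x\in\R^d,\ \pi'\in\Ac .
\]
\item[(b)] A \emph{$\lambda$-regularized equilibrium for $m$} is a policy with $\pi=\Gamma_\lambda P$, where $P(t,x)=D_xV^{\pi,m}_\lambda(t,t,x)$. The set of limits of such policies along sequences $\lambda_j\downarrow0$ is denoted by $E_0(m)$.
\item[(c)] The set $\Ec$ of \emph{mean-field equilibria} consists of the pairs $(\pi,m)$ with $\pi\in E(m)$ and $m=\mu^{\pi,m}$. The set $\Ec_0$ consists of the limits of pairs $(\pi^j,m^j)$ such that $m^j=\mu^{\pi^j,m^j}$, $\pi^j$ is a $\lambda_j$-regularized equilibrium for $m^j$, and $\lambda_j\downarrow0$.
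\end{itemize}
\end{Definition}

\section{Classification by an Infinite-Depth Network Argument}\label{sec:main}

Until Section \ref{subsect:mfg} the flow is frozen and dropped from the notation. We start with the linear theory and a pointwise description of $E$.

\begin{Lemma}\label{lm:lin}
Let $B$ and $f$ be bounded Borel functions with $|B|\le\|b\|_\infty$, and let $\psi\in C_b^2$. The problem
\[
\partial_sw+\tfrac12\tr(\sigma\sigma^TD_x^2w)+B\cdot D_xw+f=0,\qquad w(T,\cdot)=\psi,
\]
has a unique bounded solution in $W^{1,2}_{p,\mathrm{loc}}([0,T]\times\R^d)$. It is given by the Feynman--Kac formula, and
\begin{equation}\label{eq:lin}
\|w\|_\alpha+\|D_xw\|_\alpha\le C\|\psi\|_{C^2_b}+C\Big(\int_0^T\|f(s,\cdot)\|_\infty^p\,ds\Big)^{1/p}.
\end{equation}
If $B^n\to B$ and $f^n\to f$ weakly-$*$, then the solutions and their gradients converge locally uniformly.
\end{Lemma}

\begin{proof}
Solvability and the local $W^{1,2}_p$ estimate are standard \cite{Kr,LSU}. The It\^o--Krylov formula gives the representation, hence uniqueness and the bound on $\|w\|_\infty$. The local estimate and the Sobolev embedding then give \eqref{eq:lin}. For the last assertion we argue as in \cite[Lemma 3.3]{WZ}. Along subsequences, $w^n$ converges weakly in $W^{1,2}_{p,\mathrm{loc}}$ and $(w^n,D_xw^n)$ converges locally uniformly. So the equation passes to the limit, and uniqueness identifies the limit.
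\end{proof}

Put $P^\pi(t,x)=D_xV^\pi(t,t,x)$. By Lemma \ref{lm:lin} and linearity, $D_xV^\pi(t,s,x)$ is bounded and Lipschitz in $t$, and $P^\pi$ is $\frac\alpha2$-H\"older in $t$, uniformly in $\pi$. Moreover, $P^\pi(t,x)$ is continuous in $\pi$ and depends only on the restriction of $\pi$ to $[t,T]$. Define the \emph{gap}
\[
\Gc(P,\pi)=\max_UH_P-\int_UH_P\,d\pi\ge0,\qquad \Gc^\pi=\Gc(P^\pi,\pi).
\]
From the definition of the stable topology,
\begin{equation}\label{eq:closed}
P^n\to P\text{ boundedly and pointwise},\ \ \pi^n\to\pi\quad\Longrightarrow\quad\Gc(P^n,\pi^n)\to\Gc(P,\pi)\text{ weakly-}*.
\end{equation}

\begin{Lemma}\label{lm:gap}
A policy $\pi$ belongs to $E$ if and only if $\Gc^\pi=0$ a.e.
\end{Lemma}

\begin{proof}
Let $X$ be controlled by $\pi'$. At each time after its start, its law is equivalent to Lebesgue measure, by Girsanov's theorem and positivity of the driftless transition density. Apply the It\^o--Krylov formula to $V^\pi(t,l,X_l)$, and use that $r$ and $D_xV^\pi$ are Lipschitz in $t$:
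\[
J^{\pi'\otimes_{t,\eps}\pi}(t,x)-J^\pi(t,x)=\E_{t,x}\int_t^{t+\eps}\big(\Gc^\pi-\Gc(P^\pi,\pi')\big)(l,X_l)\,dl+O(\eps^2).
\]
This proves sufficiency, as in \cite{WZ}. For necessity, choose $\pi'$ with $\Gc(P^\pi,\pi')=0$ by measurable selection. Then $A_\eps(t,x)=\eps^{-1}\E_{t,x}\int_t^{(t+\eps)\wedge T}\Gc^\pi(l,X_l)dl$ tends to zero boundedly. Start $X$ at $(0,0)$. By the Markov property,
\[
\E\int_0^T\min\{1,l/\eps\}\,\Gc^\pi(l,X_l)\,dl=\E\int_0^TA_\eps(t,X_t)\,dt\to0 .
\]
Hence $\Gc^\pi=0$ a.e.
\end{proof}

\subsection{Necessary conditions on the equilibria and their limits}

\begin{Proposition}\label{pr:cell}
The set $E$ is cell-like. Moreover, for each $\pi\in\Ac$ and $\theta\in[0,T]$, some policy agrees with $\pi$ on $[\theta,T]$ and has zero gap a.e.\ on $[0,\theta)$.
\end{Proposition}

\begin{proof}
The sets $E^\eps=\{\pi:\Gc^\pi\le\eps\text{ a.e.}\}$ are compact by \eqref{eq:closed}, and decrease to $E$. Fix $\eps>0$. For $\eta>0$ and $\varpi\in\Ac$, let $P(t,x)=P^\varpi((t+\eta)\wedge T,x)$, and let $\Psi\varpi$ be the policy whose $\varrho$-density is proportional to $(H_P-\max_UH_P+\eps/2)^+$. The normalizing integral is positive since $\varrho$ has full support. By dominated convergence, $\Psi:\Ac\to\Ac$ is continuous. Choose $\eta$ so small that
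\[
\Gc(P^\varpi,\Psi\varpi)\le\eps/2+C\eta^{\alpha/2}\le\eps\qquad\text{for all }\varpi .
\]
Let $\Psi_{\theta,\pi}\varpi$ equal $\Psi\varpi$ on $[0,\theta)$ and $\pi$ on $[\theta,T]$. By induction, the restriction of $\Psi^j_{\theta,\pi}\varpi$ to times $t\ge T-j\eta$ does not depend on $\varpi$. For $j\eta\ge T$, this iterate is therefore the unique fixed point $\Phi(\theta,\pi)$ of $\Psi_{\theta,\pi}$, and it is continuous in $(\theta,\pi)$.

The gap of $\Phi(\theta,\pi)$ is at most $\eps$ before $\theta$, and equals $\Gc^\pi$ afterwards. Also $\Phi(0,\pi)=\pi$, and $\Phi(T,\pi)$ does not depend on $\pi$. So $E^\eps$ is nonempty and $\Phi$ contracts it to a point. For the second assertion, take a cluster point of $\Phi(\theta,\pi)$ as $\eps\downarrow0$.
\end{proof}

\begin{Proposition}\label{pr:reg}
For each $\lambda>0$ there is exactly one regularized equilibrium $\pi_\lambda=\Gamma_\lambda P_\lambda$. It is continuous in $\lambda$, and $P_\lambda$ is bounded uniformly in $\lambda$. The set $E_0$ is a subcontinuum of $E$.
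\end{Proposition}

\begin{proof}
A direct computation gives
\begin{equation}\label{eq:soft}
\Gc(P,\Gamma_\lambda P)+\lambda\KL(\Gamma_\lambda P)=\max_UH_P-\lambda\log\int_Ue^{H_P/\lambda}d\varrho\le C(1+|P|).
\end{equation}
For bounded continuous $P$, let $\Tc_\lambda P(t,x)=D_xV_\lambda^{\Gamma_\lambda P}(t,t,x)$. By \eqref{eq:lin} and \eqref{eq:soft},
$\|\Tc_\lambda P(t)\|_\infty^p\le C_0+C_0\int_t^T\|P(s)\|^p_\infty ds$, with $C_0$ independent of $\lambda$. So the set of $P$ with $\|P(t)\|_\infty^p\le C_0e^{C_0(T-t)}$ is invariant, and by Gronwall's inequality it contains every fixed point. On this set the Gibbs density and its entropy are Lipschitz in $(P,\lambda)$, locally in $\lambda>0$. Applying \eqref{eq:lin} to a difference of two solutions, we get
\[
\|\Tc_\lambda P(t)-\Tc_{\lambda'}P'(t)\|^p_\infty\le C|\lambda-\lambda'|^p+C\int_t^T\|P(s)-P'(s)\|_\infty^p\,ds
\]
for $\lambda,\lambda'$ in a compact subset of $(0,\infty)$. Thus $\Tc_\lambda$ is a contraction in an exponentially weighted norm, and its fixed point is continuous in $\lambda$. It follows that $E_0=\bigcap_{\lambda'>0}\overline{\{\pi_\lambda:\lambda\le\lambda'\}}$ is a continuum.

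Let $\lambda_j\downarrow0$ and $\pi_{\lambda_j}\to\pi$. At each $(t,x)$, the middle expression in \eqref{eq:soft} is uniformly Lipschitz in the vector $P(t,x)$ and tends to zero with $\lambda$. So both terms on the left tend to zero boundedly along $P_{\lambda_j}$. Lemma \ref{lm:lin} gives $P_{\lambda_j}\to P^\pi$, and \eqref{eq:closed} gives $\Gc^\pi=0$.
\end{proof}

\subsection{Networks of infinite depth}

Fix an even $\chi\in C^\infty(\R;[0,1])$ that equals $1$ on $[-1,1]$ and is positive exactly on $(-2,2)$. Put $\phi(z)=\int_0^z\chi$ and $L=\phi(2)$. Then $\phi(z)=z$ on $[-1,1]$ and $|\phi|\le L\le2$. We apply $\phi$ to vectors coordinatewise, and use the maximum norm on finite-dimensional spaces.

A \emph{network} is a sequence of maps
\[
f_n:\R^{d_{n+1}}\to\R^{d_n},\qquad f_n(z)=A_n\phi(z)+h_n,\qquad h_n\in\{0,2e_1\}.
\]
We call $h_n$ the bias. Let $\Zc$ be the compact set of \emph{solutions}, that is, sequences with $z_n=f_n(z_{n+1})$ for all $n$. The \emph{truncated solution} of depth $N$ and parameter $s\in[0,1]$ is given by $z_N=sh_N$ and $z_n=f_n(z_{n+1})$ for $n<N$. Let $\Zc_0\subset\Zc$ be the set of coordinatewise limits of truncated solutions whose depths tend to infinity.

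Two operations preserve $(\Zc,\Zc_0)$ up to homeomorphism. One is to delete finitely many initial layers. The other is to factor each $f_n$ into finitely many layers, of which only the outermost may carry a bias. Indeed, a truncated solution that starts at an inserted layer reduces to an old one with $s=1$.

\begin{Lemma}[Universality of networks]\label{lm:net}
If $K$ is cell-like and $K_0\subset K$ is a continuum, then $(\Zc,\Zc_0)\cong(K,K_0)$ for some network.
\end{Lemma}

\begin{proof}
Give $Q=[-2,2]^\N$ the metric induced by $\|x\|=\sum2^{-j}|x_j|$. Embed $K$ in $Q'=[-\frac12,\frac12]^\N$ and fix $x_*\in K_0$.

\textbf{Step 1.} We claim that for each $\eta>0$ there is a map $g:[0,1]\times Q\to[-1,1]^\N$ of the form $g(s,x)=M\phi(M'x+sv+v')$, where $M,M',v,v'$ have finitely many nonzero entries, such that
\begin{itemize}
\item[(i)] $\|g(0,x)-x_*\|\le\eta$ and $\dist(g(1,x),K)\le\eta$ for $x\in Q$;
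\item[(ii)] $\|g(1,x)-x\|\le\eta$ for $x\in K$;
\item[(iii)] $g([0,1],x_*)$ is within Hausdorff distance $\eta$ of $K_0$.
\end{itemize}
Let $O$ be the open $\eta/2$-neighborhood of $K$ in $Q'$. Write $K=\bigcap Y_j$ with $Y_j$ decreasing, compact and contractible. By Tietze's theorem the inclusion $K\to Q'$ extends to $Y_1$, and the extension maps some $Y_j$ into $O$. So the inclusion $K\to O$ is homotopic to a constant. Since $O$ is an absolute neighborhood retract, Borsuk's homotopy extension theorem \cite{Bo} extends this inclusion to a continuous map $\rho:Q\to O$.

The open $\eta/2$-neighborhood of $K_0$ in $Q'$ is path connected. Hence it contains a loop $\ell$, based at $x_*$, through a finite $\eta/2$-net of $K_0$. Set $\hat g(s,x)=\ell(2s)$ for $s\le\frac12$, and $\hat g(s,x)=\rho(x_*+(2s-1)(x-x_*))$ for $s\ge\frac12$. This map satisfies (i)--(iii) with $\eta/2$. It is a uniform limit of $Q'$-valued maps with finitely many input and output coordinates. By \cite{Cy}, linear combinations of the functions $y\mapsto\phi(v\cdot y+\theta)$ are uniformly dense in the continuous functions on a finite-dimensional cube. This proves the claim.

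\textbf{Step 2.} Choose numbers $\eta_n$ and corresponding maps $g_n$ inductively. Write $g_{k,n}=g_k(1,\cdot)\circ\dots\circ g_{n-1}(1,\cdot)$, with $g_{n,n}$ the identity. Take $\eta_n$ so small that $\|x-x'\|\le2\eta_n$ implies
\[
\|g_{k,n}(x)-g_{k,n}(x')\|\le2^{-n}\quad(k\le n),\qquad \sup_s\|g_{n-1}(s,x)-g_{n-1}(s,x')\|\le\eta_{n-1}\quad(n\ge2).
\]
By (ii), the limit $\iota(x)_k=\lim_ng_{k,n}(x)$ exists uniformly on $K$, and
\begin{equation}\label{eq:iota}
\|\iota(x)_k-g_{k,n}(x')\|\le3\cdot2^{-n}\qquad\text{if }x\in K,\ \|x'-x\|\le2\eta_n,\ k\le n .
\end{equation}
Thus $\iota$ maps $K$ continuously into $\mathcal X=\{(x_n)\in Q^\N:x_n=g_n(1,x_{n+1})\text{ for all }n\}$. It is injective because $\iota(x)_n\to x$. If $(x_n)\in\mathcal X$, then $\dist(x_n,K)\le\eta_n$ by (i), so \eqref{eq:iota} puts $(x_n)$ in the closure of the compact set $\iota(K)$. Hence $\iota:K\to\mathcal X$ is a homeomorphism.

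\textbf{Step 3.} Add three scalar coordinates and consider the recursion
\begin{gather*}
y^1_n=2,\qquad y^2_n=\phi\big(\phi(y^1_{n+1})/L\big),\qquad y^3_n=\phi\big(\phi(y^2_{n+1})\big),\\
x_n=M_n\phi\big(M_n'\phi(x_{n+1})+\phi(y^3_{n+1})v_n+L^{-1}\phi(y^1_{n+1})v_n'\big),
\end{gather*}
where $x_n$ lies in a finite-dimensional coordinate space containing the range of $M_n$. Each stage is an unbiased layer followed by a layer with bias $2e_1$, so this is a network. Its solutions are the sequences $(2,1,1,x_n)$ with $(x_n)\in\mathcal X$.

The truncated solution that starts from $(2s,0,0,0)$ at stage $n+3$ passes through
\[
(2,s',0,x_{n+2}),\qquad\big(2,1,s',g_{n+1}(0,\phi(x_{n+2}))\big),\qquad\big(2,1,1,g_n(s',x_{n+1})\big),
\]
where $s'=\phi(2s)/L$ ranges over $[0,1]$. After that, $x_k=g_{k,n}(x_n)$. By (i), $\|x_{n+1}-x_*\|\le\eta_{n+1}$, so $\|x_n-g_n(s',x_*)\|\le\eta_n$. By (iii), the set of these $x_n$ is within Hausdorff distance $2\eta_n$ of $K_0$. Now \eqref{eq:iota} identifies $\Zc_0$ with $\iota(K_0)$.
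\end{proof}

In the control problem, layers will communicate only through the derivative of the heat kernel, with positive weights. The next lemma shows that nothing is lost by this restriction.

\begin{Lemma}[Heat-kernel form]\label{lm:wire}
The network in Lemma \ref{lm:net} can be chosen so that
\[
(A_n)_{ij}=k_{\Delta_n}(x_{n,i}-x_{n+1,j})\,\omega_{n+1,j},
\]
where $\Delta_n>0$, $\omega_{n,j}>0$, $\sum_n\Delta_n<\infty$, $\max_i|x_{n,i}|\to0$, and
\begin{equation}\label{eq:tame}
d_n,\quad\Delta_n^{-1},\quad\omega_{n,i}^{\pm1},\quad|x_{n,i}-x_{n,j}|^{-1}\ (i\ne j)\qquad\text{are all at most }e^{Cn}.
\end{equation}
\end{Lemma}

\begin{proof}
\textbf{Step 1.} We factor a single layer $z\mapsto A\phi(z)+h$. Let $M(y)$ be the matrix of the same shape as $A$ with entries $k_1(\sqrt2\,l-y)k_1(y-j)$. The $(l,j)$ entry is a nonzero polynomial times $e^{-y^2+(j+\sqrt2l)y}$, and the numbers $j+\sqrt2\,l$ are distinct. So the entries are linearly independent functions of $y$, and some $M(y_1),\dots,M(y_D)$ form a basis of the space of matrices.

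Choose further distinct points $y_{D+i}$ close to $y_i$, for $i\le D$. Put $s_i=1$ for $i\le D$ and $s_i=-1$ for $D<i\le2D$. Then $0$ is interior to the convex hull of the matrices $s_iM(y_i)$. Let $y_i'=y_i-s_i\sqrt\eta$ and
\[
(M_i^\eta)_{lj}=\sum_{i'}k_1(\sqrt2\,l-y'_{i'})\,k_\eta(y'_{i'}-y_i)\,k_1(y_i-j).
\]
As $\eta\downarrow0$, the middle factor tends to zero for $i'\neq i$, and it equals $s_iG_1(1)$ for $i'=i$. So $M_i^\eta\to G_1(1)s_iM(y_i)$. Fix $\eta<1$ so small that the $y_i'$ are distinct and $0$ is interior to the convex hull of the $M_i^\eta$. Then $A-\sum_iM_i^\eta$ is a nonnegative combination of the $M_i^\eta$. Hence $A=\sum_i\omega_iM_i^\eta$ with $\omega_i\ge1$. Define
\[
z'_i=\sum_jk_1(y_i-j)\,\theta\,\phi(z_j),\qquad z''_{i'}=\sum_ik_\eta(y'_{i'}-y_i)\,\omega_i\,\phi(z'_i).
\]
For small $\theta>0$ we have $|z'|,|z''|\le1$ for every $z$. Therefore $\sum_{i'}k_1(\sqrt2\,l-y'_{i'})\theta^{-1}\phi(z''_{i'})=(A\phi(z))_l$. We have written the layer exactly as three layers of the required form.

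Fix one such factorization for each matrix. Call its \emph{size} the largest of its dimensions, absolute positions, inverse distances within a layer, weights, inverse weights, and $1/\eta$.

\textbf{Step 2.} We slow down the growth of the sizes. For any $j_n\in\N$,
\[
f_n=(2A_n\phi+h_n)\circ\phi^{\circ j_n}\circ(\tfrac12\phi).
\]
Take $j_n$ larger than the sizes of the three matrices that occur in the same formula for $f_{n+1}$. In the resulting network, the $N$th matrix has size at most $CN$.

Apply Step 1 to the $N$th layer of this network. Multiply its positions by $2^{-(N+1)/2}$ and its times $1,\eta,1$ by $2^{-(N+1)}$. By \eqref{eq:heat} the matrices do not change. The output positions become $2^{-N/2}l$, which are the input positions of layer $N-1$. So the factorizations fit together, and the stated bounds follow.
\end{proof}

\subsection{The control problem associated with a network}

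Let $\delta\in C^\infty([0,T])$ be positive, with $\delta(0)=1$, and not an exponential function. Let $U$ be $\{0,1\}$ or $[0,1]$, with uniform $\varrho$. An \emph{effort model} is given by $d=1$ and
\begin{equation}\label{eq:effort}
b=a\beta(s,x),\qquad\sigma=1,\qquad r=-\delta(s-t)\,a\,c(s,x),\qquad F=\delta(T-t)\tanh x,
\end{equation}
where $\beta,c\ge0$ belong to $C_b^\infty$. The function $V^\pi$ depends only on the mean action $u=\int a\,d\pi$, and we often denote a policy by $u$. Put
\[
\gamma(s,x)=(G_{T-s}*\tanh')(x)>0,\qquad\kappa(t,s)=\delta(T-t)-\delta(s-t)\delta(T-s).
\]
Since $\delta$ is not exponential, $\delta'(T-t_*)-\delta'(0)\delta(T-t_*)\neq0$ for some $t_*\in(0,T)$. This number is the limit of $\kappa(t,s)/(s-t)$ as $t<s$ both tend to $t_*$. Let $\varsigma$ be its sign.

Take a network as in Lemma \ref{lm:wire}, and keep only the layers $n\ge n_0$, with $n_0$ large. Below, $\ngl(n)$ denotes any quantity bounded in absolute value by $Ce^{-n^3/C}$. All constants are independent of $n$, $n_0$, the policies and $\lambda$. Note that $\sum_{j\ge n}e^{Cj^2}\ngl(j)=\ngl(n)$. Set
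\[
t_n=t_*-\sum_{j\ge n}\Delta_j,\qquad w_n=e^{-n^4},\qquad\ell_n=w_n^4,\qquad\eps_n=e^{-n^{9/2}},\qquad\beta_n=\frac{\eps_{n-1}}{\ell_nw_n}.
\]
These scales satisfy
\begin{equation}\label{eq:scales}
\eps_{n+1}\le e^{-4n^{7/2}}\eps_n,\qquad\beta_n\ell_n^{3/2}=w_n\eps_{n-1}=\eps_n\ngl(n),\qquad\beta_n=o(\ell_n^j)\ \text{ for every }j .
\end{equation}
Layer $n$ will read a signal of size $\eps_n$ and emit one of size $\eps_{n-1}$. The middle relation will make its effect on itself negligible.

Let $I_n=[t_n-2\ell_n,t_n+2\ell_n]$. Let $B_{n,i}$ be the box $|\tau|,|\xi|<2$ in the coordinates
\[
\tau=(s-t_n)/\ell_n,\qquad\xi=(x-\varsigma x_{n,i})/w_n .
\]
For large $n_0$ the boxes are disjoint, $I_n\subset(0,t_*)$, and $\dist(I_n,I_{n+1})\ge\Delta_n/2$. Their union $B$ has a null boundary. Put $\beta=\vartheta=0$ off $B$, and on $B_{n,i}$ put
\[
\beta=\beta_n\,\frac{\omega_{n,i}\,\Delta_{n-1}}{2L\,|\kappa(t_{n-1},t_n)|\,\gamma(t_n,\varsigma x_{n,i})}\,\chi(\tau)\chi(\xi),\qquad\vartheta=\eps_n\big(\tau+(LA_n\one-h_n)_i\big),
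\]
where $\one=(1,\dots,1)$. The fraction lies between $e^{-Cn}$ and $e^{Cn}$. Choose $\zeta\ge0$ in $C_b^\infty$, bounded by $1$ and vanishing exactly on $\overline B$, and define
\[
c=\beta\,\big(\delta(T-s)\gamma+\vartheta\big)+\zeta .
\]
By \eqref{eq:scales}, the sums over the boxes that define $\beta$ and $\beta\vartheta$ converge in every $C^j_b$. For large $n_0$ we have $c\ge0$, and $\beta,|\vartheta|\le\ell_n$ at all times $s\ge\min I_n$. So we have an effort model. Also,
\begin{equation}\label{eq:mass}
\iint_{s\ge\min I_n}\beta\le\sum_{j\ge n}e^{Cj}\eps_{j-1}\le e^{Cn}\eps_{n-1}.
\end{equation}

For a policy with mean $u$, define
\begin{gather*}
Z(t,s,x)=D_xV^{u1_B}(t,s,x)-\delta(T-t)\gamma(s,x),\qquad q(t,x)=Z(t,t,x),\\
R(t,s,x)=\kappa(t,s)\gamma(s,x)+Z(t,s,x)-\delta(s-t)\vartheta(s,x).
\end{gather*}
The function $V^{u1_B}-\delta(T-t)G_{T-s}*\tanh$ solves the backward heat equation with source $u\beta R$ and zero terminal value. Hence
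\begin{equation}\label{eq:Z}
Z(t,s,\cdot)=\int_s^TG'_{l-s}*\big[(u\beta)(l,\cdot)R(t,l,\cdot)\big]\,dl .
\end{equation}
Since $\beta\le\ell_n$ after $\min I_n$, the term containing $Z$ on the right can be absorbed. The same holds for differences in $t$. For $t,t'\le s$ and $s\ge\min I_n$, this gives
\begin{equation}\label{eq:R}
|R-\kappa\gamma|(t,s,x)\le C\ell_n,\qquad|R(t,s,x)-R(t',s,x)|\le C|t-t'|,\qquad R(s,s,x)=(q-\vartheta)(s,x).
\end{equation}
Off $\overline B$ the Hamiltonian is $-a\zeta$, so a zero gap forces $u=0$ there. If $u=0$ off $B$, then the Hamiltonian on $B$ is $a\beta(q-\vartheta)$, and a zero gap on a box means that
\begin{equation}\label{eq:rule}
u=1\ \text{ a.e.\ on }\{q>\vartheta\},\qquad u=0\ \text{ a.e.\ on }\{q<\vartheta\}.
\end{equation}

Define the \emph{output} and the \emph{input} of layer $n$ by
\[
o_{n,i}(u)=\frac1{2L}\iint_{B_{n,i}}\big(u-\tfrac12\big)\chi(\tau)\chi(\xi)\,d\tau d\xi\in[-L,L],\qquad z_n(u)=A_no_{n+1}(u)+h_n .
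\]
Both are continuous in the policy.

\begin{Lemma}[The signal read by a box]\label{lm:read}
For every policy, $q-\vartheta=\eps_n\big(z_{n,i}(u)-\tau+\ngl(n)\big)$ on $B_{n,i}$. In particular, if \eqref{eq:rule} holds on the boxes of layer $n$, then $o_n(u)=\phi(z_n(u))+\ngl(n)$.
\end{Lemma}

\begin{proof}
Let $(t,x)\in B_{n,i}$, and split \eqref{eq:Z}, with $s=t$, according to the layers. For $l\in I_n$ we have $|R|\le C\ell_n$. So layer $n$ contributes at most $e^{Cn}\beta_n\ell_n^{3/2}=\eps_n\ngl(n)$.

On later layers $l-t\ge\Delta_n/2$, so the kernel and its first derivatives are bounded by $e^{Cn}$. By \eqref{eq:mass}, the layers from $n+2$ on contribute at most $e^{Cn}\eps_{n+1}=\eps_n\ngl(n)$. For $(l,y)\in B_{n+1,j}$, \eqref{eq:R} shows that $G'_{l-t}(x-y)R(t,l,y)$ is within $e^{Cn}w_n$ of
\[
G'_{\Delta_n}(x_{n,i}-x_{n+1,j})\,|\kappa(t_n,t_{n+1})|\,\gamma(t_{n+1},\varsigma x_{n+1,j}).
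\]
Here we used that $G'$ is odd and that $\kappa(t_n,t_{n+1})$ has sign $\varsigma$. Multiplying this number by $\iint_{B_{n+1,j}}u\beta$ gives exactly $\eps_n(A_n)_{ij}(o_{n+1,j}+L)$. Sum over $j$ and subtract $\vartheta$ to get the first assertion. The second follows since $u=1_{\{\tau<z\}}$ has output $\phi(z)$, and $\phi$ is Lipschitz.
\end{proof}

Lemma \ref{lm:read} says that equilibria are approximate solutions of the network. To exclude additional equilibria hidden in the errors, we need an exact statement.

\begin{Lemma}[Rigidity]\label{lm:rigid}
For large $n_0$, every equilibrium satisfies $q\ne\vartheta$ a.e.\ on $B$, and so takes only the actions $0$ and $1$, without randomizing. If two equilibria satisfy $z_n(u)-z_n(\tilde u)=\ngl(n)$ for all $n$, then they coincide.
\end{Lemma}

\begin{proof}
\textbf{Step 1.} We show that the threshold is crossed transversally in time. Let $u$ be an equilibrium, and let
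\[
M(h)=\sup\{|q(t+h,x)-q(t,x)|:t,t+h\in I_n,\ x\in\R\},\qquad h>0 .
\]
Put $Y=1_{I_n}\beta(q-\vartheta)^+$. By \eqref{eq:Z}--\eqref{eq:rule}, on $I_n$ we have $q=q_1+q_2+q_3$, where $q_1$ is the contribution of the later layers and
\[
q_2(t)=\int_t^{\max I_n}G'_{l-t}*\big[(u\beta)(l)\,(R(t,l)-R(l,l))\big]dl,\qquad q_3(t)=\int_0^{4\ell_n}G'_l*Y(t+l)\,dl .
\]
By \eqref{eq:mass} and \eqref{eq:R}, $q_1$ is $e^{Cn}\eps_n$-Lipschitz in $t$. By \eqref{eq:heat} and \eqref{eq:R}, the integrand of $q_2$ tends to zero as $t\uparrow l$, and its $t$-derivative is bounded by $e^{Cn}\beta_n(l-t)^{-1/2}$. So $q_2$ is $e^{Cn}\beta_n\ell_n^{1/2}$-Lipschitz in $t$.

On the boxes of layer $n$ we have $|q-\vartheta|\le C\ell_n$, $|\partial_s\beta|\le e^{Cn}\beta_n/\ell_n$ and $|\partial_s\vartheta|\le1$. Since $\beta$ vanishes at $\max I_n$, it follows that $|Y(s+h,y)-Y(s,y)|\le e^{Cn}\beta_n(M(h)+h)$ for all $s\ge\min I_n$. This bounds the increments of $q_3$. Altogether,
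\[
M(h)\le e^{Cn}\eps_nh+e^{Cn}\beta_n\ell_n^{1/2}(M(h)+h)\le\ngl(n)\,\frac{\eps_n}{\ell_n}\,(M(h)+h).
\]
Hence $M(h)\le h\eps_n/(2\ell_n)$ for large $n_0$. But $\partial_s\vartheta=\eps_n/\ell_n$ on each box. So $q-\vartheta$ decreases in time there at rate at least $\eps_n/(2\ell_n)$. This proves the first assertion.

\textbf{Step 2.} Let $D_n$ be the supremum of $|q-\tilde q|/\eps_n$ over the boxes of layer $n$, and let $D_n^*=\sup_{j\ge n}D_j$. By the hypothesis and Lemma \ref{lm:read}, $D_n^*=\ngl(n)$. Where $u\ne\tilde u$, rule \eqref{eq:rule} gives $|q-\vartheta|\le|q-\tilde q|$. By Step 1 and \eqref{eq:R}, we obtain a.e.
\begin{equation}\label{eq:switch}
\int_{I_n}|u-\tilde u|(l,y)\,dl\le4\ell_nD_n,\qquad|u-\tilde u|\,|R(t,l,y)|\le C(l-t)|u-\tilde u|+|q-\tilde q|(l,y).
\end{equation}
Subtract the two equations \eqref{eq:Z}. The source of the difference is $(u-\tilde u)\beta R+\tilde u\beta(Z-\tilde Z)$, and we iterate in the second term. By \eqref{eq:heat}, the $j$th iterated kernel is at most $C^jt^{j/2-1}G_{2t}/\Gamma(j/2)$, where $\Gamma$ is Euler's function. These bounds sum to at most $Ct^{-1/2}G_{2t}$. With \eqref{eq:switch}, this yields
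\[
|q-\tilde q|(t,x)\le C\int_t^T\!\!\int_\R e^{-\frac{(x-y)^2}{4(l-t)}}\,\beta\,\Big(|u-\tilde u|+\frac{|q-\tilde q|}{l-t}\Big)(l,y)\,dy\,dl .
\]
Let $t\in I_n$. The second term in the bracket contributes at most $C\ell_n\eps_nD_n^*$. For the first term on layer $n$, bound the exponential by $e^{-(x-y)^2/16\ell_n}$ and integrate in $l$ first. This gives $e^{Cn}\beta_n\ell_n^{3/2}D_n=\eps_n\ngl(n)D_n$. On a layer $j>n$, the first term contributes at most $e^{Cj}\beta_jw_j\ell_jD_j=e^{Cj}\eps_{j-1}D_j$.

For large $n_0$, therefore, $D_n\le\frac12D_n^*+e^{Cn}D^*_{n+1}$, and so $D^*_n\le2e^{Cn}D^*_{n+1}$. Iterating, $D^*_{n_0}\le e^{CN^2}\ngl(N)\to0$. Thus $q=\tilde q$ on $B$, and $u=\tilde u$ by \eqref{eq:switch}.
\end{proof}

\subsection{Identification of the equilibria and the vanishing-entropy limits}

Each $f_n$ is $e^{Cn}$-Lipschitz. Suppose that $z_n=f_n(z_{n+1})+\ngl(n)$ and $\bar z_n=f_n(\bar z_{n+1})$ for $n<N$, and that $z_N-\bar z_N=\ngl(N)$. Then, uniformly in $N$,
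\begin{equation}\label{eq:shadow}
|z_n-\bar z_n|\le\sum_{j=n}^Ne^{Cj^2}\ngl(j)=\ngl(n),\qquad n\le N .
\end{equation}
Say that a policy \emph{tracks} $\bar z\in\Zc$ if $z_n(u)-\bar z_n=\ngl(n)$ for all $n$. A policy tracks at most one solution, since $e^{CN^2}\ngl(N)\to0$.

\begin{Proposition}\label{pr:homeo}
Each $u\in E$ tracks a solution $\Xi(u)$, and $\Xi:E\to\Zc$ is a homeomorphism.
\end{Proposition}

\begin{proof}
By Lemma \ref{lm:read}, $z_n(u)=f_n(z_{n+1}(u))+\ngl(n)$. Apply \eqref{eq:shadow} with $\bar z_N=z_N(u)$, and let $N\to\infty$ along a diagonal subsequence. This produces $\Xi(u)$. The constants do not depend on $u$, so $\Xi$ has a closed graph and is continuous. It is injective by Lemma \ref{lm:rigid}.

Let $\bar z\in\Zc$. Choose a policy whose mean is constant on each box of layer $N+1$ and zero elsewhere, with $o_{N+1}=\phi(\bar z_{N+1})$. By Proposition \ref{pr:cell}, we can modify it before $\min I_{N+1}$ so that its gap vanishes there. The resulting policy $u^N$ vanishes off $B$, obeys \eqref{eq:rule} on the layers $n\le N$, and has $z_N(u^N)=\bar z_N$. By \eqref{eq:shadow}, any cluster point $u$ of $(u^N)$ tracks $\bar z$. Its gap vanishes before $t_*$ by \eqref{eq:closed}, and after $t_*$ because $u=0$ there. So $u\in E$ and $\Xi(u)=\bar z$. Finally, $E$ is compact.
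\end{proof}

\begin{Proposition}\label{pr:limit}
$\Xi(E_0)=\Zc_0$.
\end{Proposition}

\begin{proof}
\textbf{Step 1.} We describe the regularized equilibrium on the boxes. The measure proportional to $e^{ay}\varrho(da)$ has mean $\sg(y)=1/(1+e^{-y})$ if $U=\{0,1\}$, and $\sg(y)=1/(1-e^{-y})-1/y$ if $U=[0,1]$. In both cases its density is at most $2+|y|$, and
\begin{equation}\label{eq:s}
\sg(y)+\sg(-y)=1,\qquad0\le\sg'(y)\le\min\{1,y^{-2}\},\qquad\sg(-|y|)\le1/|y| .
\end{equation}
Let $u_\lambda$ be the mean of $\pi_\lambda$. We have $u_\lambda\zeta=\zeta\,\sg(-\zeta/\lambda)\le\lambda$. Since $P_\lambda$ is uniformly bounded, $\KL(\pi_\lambda)\le C\log(2+1/\lambda)$. The difference $V^{\pi_\lambda}_\lambda-V^{u_\lambda1_B}$ solves a linear equation with source $-\delta(s-t)(u_\lambda\zeta+\lambda\KL(\pi_\lambda))$. By \eqref{eq:lin}, its gradient is at most $C\lambda\log(2+1/\lambda)$.

Put $\Lambda_n=\beta_n\eps_n/\lambda$. For large $n_0$ we have $\Lambda_{n+1}\le e^{-8n^{7/2}}\Lambda_n$. For small $\lambda$, let $N=N(\lambda)$ be the largest index with $\Lambda_N\ge e^{-N^3}$. Then $N(\lambda)\to\infty$ as $\lambda\downarrow0$, and
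\[
\Lambda_n\ge e^{n^3}\quad(n<N),\qquad\Lambda_{N+1}\le e^{-(N+1)^3}.
\]
Moreover $\lambda\le\beta_N\eps_Ne^{N^3}=e^{-(2+o(1))N^{9/2}}$, so $\lambda\log(2+1/\lambda)=\eps_{N+1}\ngl(N+1)$. Lemma \ref{lm:read} now gives
\begin{equation}\label{eq:gibbs}
u_\lambda=\sg\big(\Lambda\cdot(z_{n,i}(u_\lambda)-\tau+\ngl(n))\big)\quad\text{on }B_{n,i},\qquad n\le N+1 .
\end{equation}
Here $\Lambda=\beta\eps_n/\lambda$ is even in $\tau$, and is within a factor $e^{Cn}$ of $\Lambda_n\chi(\tau)\chi(\xi)$.

\textbf{Step 2.} We compute the outputs. Let $\eta=\ngl(n)$ bound the error in \eqref{eq:gibbs}. If $\Lambda_n\ge e^{n^3}$, then by \eqref{eq:s},
\[
\chi(\tau)\chi(\xi)\,\big|u_\lambda-1_{\{\tau<z_{n,i}\}}\big|\le e^{Cn-n^3/2}\qquad\text{where }|\tau-z_{n,i}|\ge\eta+e^{-n^3/2}.
\]
If $\Lambda_n\le e^{-n^3}$, then $|u_\lambda-\frac12|\le e^{Cn-n^3}$, because $|z_n|\le e^{Cn}$. Thus, for $n\le N+1$,
\begin{equation}\label{eq:regimes}
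o_n=\phi(z_n)+\ngl(n)\ \text{ if }\Lambda_n\ge e^{n^3},\qquad o_n=\ngl(n)\ \text{ if }\Lambda_n\le e^{-n^3}.
\end{equation}
In particular, $z_N=h_N+\ngl(N)$.

Consider layer $N$, and enlarge $\eta$ to include this last error. On $B_{N,i}$ we have $u_\lambda\ge\sg(-\Lambda(\tau+\eta))$. If $h_{N,i}=0$, we also have $u_\lambda\le\sg(-\Lambda(\tau-\eta))$. The function $\sg(-\Lambda\tau)-\frac12$ is odd in $\tau$. Since $\Lambda\sg'(\Lambda y)\le1/|y|$, both bounds are within $\sqrt\eta$ of $\sg(-\Lambda\tau)$ when $|\tau|\ge\eta+\sqrt\eta$. Hence $o_{N,i}\ge-C\sqrt\eta$ for all $i$, and $|o_{N,i}|\le C\sqrt\eta$ if $h_{N,i}=0$. As $o_{N,1}\le L$, we conclude that
\begin{equation}\label{eq:front}
o_N(u_\lambda)=\phi(sh_N)+\ngl(N)\qquad\text{for some }s\in[0,1].
\end{equation}

Conversely, fix a large $N$, and let $\lambda$ run over the interval on which $e^{-N^3}\le\Lambda_N\le e^{N^3}$. There $N(\lambda)=N$. By \eqref{eq:regimes}, $o_N(u_\lambda)$ moves continuously from $\ngl(N)$ to $\phi(h_N)+\ngl(N)$. By the intermediate value theorem for its first coordinate, every $s\in[0,1]$ occurs in \eqref{eq:front} for some such $\lambda$.

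\textbf{Step 3.} Let $\bar z^{N,s}$ be the truncated solution with the depth and parameter in \eqref{eq:front}. Then $z_{N-1}(u_\lambda)-\bar z^{N,s}_{N-1}=\ngl(N)$. By \eqref{eq:regimes} and \eqref{eq:shadow}, $z_n(u_\lambda)-\bar z^{N,s}_n=\ngl(n)$ for all $n<N$. So if $\pi_\lambda\to\pi$ and $\bar z^{N,s}\to\bar z$ along a sequence $\lambda\downarrow0$, then $\pi\in E$ tracks $\bar z$, that is, $\Xi(\pi)=\bar z$. By compactness, every $\pi\in E_0$ arises in this way. By the last paragraph of Step 2, so does every $\bar z\in\Zc_0$.
\end{proof}

\begin{Theorem}[Classification for a frozen flow]\label{thm:main}
Let $K$ be a compact metric space and $K_0\subset K$. The following are equivalent.
\begin{itemize}
\item[(a)] $(E(m),E_0(m))\cong(K,K_0)$ for some data satisfying Assumption \ref{as} and some flow $m$.
\item[(b)] $K$ is cell-like and $K_0$ is a continuum.
\item[(c)] For every $T>0$ and every positive non-exponential $\delta\in C^\infty([0,T])$ with $\delta(0)=1$, there are nonnegative $\beta,c\in C_b^\infty([0,T]\times\R)$ with the following property. For $U=\{0,1\}$ and for $U=[0,1]$, with uniform $\varrho$, all equilibria of the effort model \eqref{eq:effort} are pure, and $(E,E_0)\cong(K,K_0)$.
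\end{itemize}
\end{Theorem}

\begin{proof}
Propositions \ref{pr:cell} and \ref{pr:reg} show that (a) implies (b). Lemmas \ref{lm:net}, \ref{lm:wire} and \ref{lm:rigid} and Propositions \ref{pr:homeo} and \ref{pr:limit} show that (b) implies (c). An effort model satisfies Assumption \ref{as}, so (c) implies (a).
\end{proof}

\subsection{The effect of mean field consistency}\label{subsect:mfg}

Condition (b) reflects the order of play: each self reacts only to later selves. A population carries information in the other direction of time, and this removes both the cell-like property and connectedness.

\begin{Theorem}[Universality for mean field games]\label{thm:mfg}
Let $K_0\subset K$ be nonempty compact metric spaces. There is an MFG satisfying Assumption \ref{as}, with $d=1$, $\sigma=1$, $U=\{0,1\}$, uniform $\varrho$, $\delta\equiv1$ and rewards independent of $t$, such that $(\Ec,\Ec_0)\cong(K,K_0)$.
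\end{Theorem}

\begin{proof}
Let $\Sigma\subset(0,T)$ be compact, nowhere dense and of positive measure, and put $S=\Sigma\times[0,1]$. Start from $X_0=0$ and take
\[
b=a1_S/\gamma,\qquad r=-a,\qquad F(x,m)=\tanh x+f_m(x),
\]
with $f_m$ to be chosen. The induced flow $\mu^u$ does not depend on $m$. It is continuous in $u$, because these flows lie in a compact set and their integrals against test functions are continuous by Lemma \ref{lm:lin}. Write $\Pi u=\mu^u_T$ and $\Ac_S=\{u:u=0\text{ off }S\}$.

\textbf{Step 1.} We show that $\Pi$ is injective on $\Ac_S$. Suppose that $\Pi u=\Pi\tilde u$. Put $\rho_s=\mu^u_s-\mu^{\tilde u}_s$ and $j_s=(1_S/\gamma)(u\mu_s^u-\tilde u\mu_s^{\tilde u})$. Since $\rho_0=\rho_T=0$, the Fokker--Planck equation gives
\[
\hat\rho_s(\xi)=i\xi\int_0^se^{-(s-l)\xi^2/2}\hat j_l(\xi)\,dl=-i\xi\int_s^Te^{(l-s)\xi^2/2}\hat j_l(\xi)\,dl .
\]
Both expressions are entire in $\xi$. Use the first where $\operatorname{Re}\xi^2\ge0$ and the second elsewhere, to get $|\hat\rho_s(\xi)|\le C|\xi|e^{|\operatorname{Im}\xi|}$. By the Paley--Wiener--Schwartz theorem, $\rho_s$ has compact support. For $0<s\notin\Sigma$ and small $h$, the measure $\rho_s=G_h*\rho_{s-h}$ has an analytic density, so it vanishes. Such $s$ are dense, so $\rho\equiv0$. Then $j=0$, and $u=\tilde u$ a.e.

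\textbf{Step 2.} We describe the responses. By It\^o's formula, the payoff at time $0$ is a constant plus $\langle f_{m_T},\Pi u\rangle-\E\int_0^T(u1_{S^c})(s,X_s)ds$. The problem is time-consistent, so $J^{\pi^*}-J^\pi=\E^\pi\int\Gc(P^{\pi^*},\pi)$ for any $\pi^*\in E(m)$. It follows that $E(m)$ is the set of maximizers of $\langle f_{m_T},\Pi u\rangle$ over $\Ac_S$. We record three facts about such maximizers.

(i) The only maximizer of $\langle-\tanh,\Pi u\rangle$ is $u=0$, since $\langle\tanh,\Pi u\rangle=\E\int_0^T(u1_S)(s,X_s)ds$.

(ii) If $\varphi\in C_b^3$ is not constant, no maximizer of $\langle\varphi,\Pi u\rangle$ satisfies $0<u<1$ a.e.\ on $S$. Otherwise, take the terminal reward $\tanh+\varphi$ and put $v=J^u-G_{T-s}*\tanh$. A zero gap gives $D_xv=0$ a.e.\ on $S$. Then $v$ solves the heat equation, so $v=G_{T-s}*\varphi$, and analyticity forces $\varphi'=0$.

(iii) Let $u[\varphi,\lambda]$ be the regularized equilibrium for the terminal reward $\tanh+\lambda\varphi$. Its value is $G_{T-s}*\tanh+\lambda v$, where $v(T,\cdot)=\varphi$ and
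\[
\partial_sv+\tfrac12D_x^2v+1_S\log\tfrac{1+e^{D_xv/\gamma}}2+1_{S^c}\log\tfrac{1+e^{-1/\lambda}}2=0 .
\]
It equals $\sg(D_xv/\gamma)$ on $S$ and $\sg(-1/\lambda)$ off $S$. By \eqref{eq:lin} applied to differences, it extends continuously to $(\varphi,\lambda)\in C^3_b\times[0,1]$. The policy $u[\varphi,0]$ lies in $\Ac_S$ and takes values in $(0,1)$ on $S$. Since $u[\varphi,\lambda]$ is optimal for the regularized payoff and $0\le\KL\le1$,
\begin{equation}\label{eq:near}
\langle\varphi,\Pi u'-\Pi u[\varphi,\lambda]\rangle\le T\qquad(u'\in\Ac_S,\ 0\le\lambda\le1).
\end{equation}

\textbf{Step 3.} We show that the policies $u[\varphi,0]$ are dense in $\Ac_S$. Let $u'\in\Ac_S$, and let $\psi_1,\psi_2,\ldots\in C_c^\infty(\R)$ separate probability measures. By Brouwer's theorem, for each $M$ there is $\varphi=\sum_{i\le M}\theta_i\psi_i$ with $\theta_i=M\langle\psi_i,\Pi u'-\Pi u[\varphi,0]\rangle$. By \eqref{eq:near},
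\[
\sum_{i\le M}\langle\psi_i,\Pi u'-\Pi u[\varphi,0]\rangle^2\le T/M .
\]
By compactness and Step 1, $u[\varphi,0]\to u'$ as $M\to\infty$. After a small perturbation, we may also assume that $\varphi$ is not in the span of $1$ and $\tanh$.

\textbf{Step 4.} We define $f$. Fix $z_*\in K_0$. Choose continuous functions $g_i:K\to[0,1]$ that separate points and vanish at $z_*$, and disjoint sets $\Sigma_i\subset\Sigma$ of positive measure. Then $z\mapsto u_z=\sum_i1_{\Sigma_i\times[0,g_i(z)]}$ embeds $K$ into the pure policies of $\Ac_S$, with $u_{z_*}=0$. Let $\hat K$ and $\hat K_0$ be the images of $K$ and $K_0$ under $z\mapsto\Pi u_z$.

By Step 3, choose $\varphi_j$ outside the span of $1$ and $\tanh$ so that the measures $\nu_j=\Pi u[\varphi_j,0]$ have cluster set $\hat K_0$. By Step 1 and (iii), $\nu_j\notin\hat K$, so we may delete repetitions. Let $Y_j$ be the image under $\Pi$ of all maximizers of $\langle\theta\varphi_j-(1-\theta)\tanh,\Pi u\rangle$, for $\theta\in[0,1]$. It is compact, and $\nu_j\notin Y_j$ by Step 1 and (ii).

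Choose $r_j\to0$ so that the closed $\Wc_2$-balls $\overline B(\nu_j,2r_j)$ are disjoint and miss $\hat K\cup Y_j$. Then choose $\lambda_j\downarrow0$ with $\lambda_j\|\varphi_j\|_{C_b^3}\le r_j$ and $\Pi u[\varphi_j,\lambda_j]\in B(\nu_j,r_j)$. Let $Y$ be the closed set $\hat K\cup\bigcup_j\overline B(\nu_j,r_j)$, and for $m\in\Pc_2(\R)$ define
\[
f_m=\sum_j\min\Big\{1,\Big(2-\frac{\Wc_2(m,\nu_j)}{r_j}\Big)^+\Big\}\lambda_j\varphi_j-\min\{1,\dist(m,Y)\}\tanh .
\]
This is a bounded Lipschitz map into $C_b^3$.

\textbf{Step 5.} We identify $\Ec$ and $\Ec_0$. Let $(u,m)\in\Ec$. If $m_T\in B(\nu_j,2r_j)$, then $m_T=\Pi u\in Y_j$, which is impossible. If $m_T$ lies outside $\hat K$ and all these balls, then $u=0$ by (i), so $m_T\in\hat K$, which is again impossible. On $\hat K$ we have $f=0$. By Step 1, therefore, $\Ec=\{(u_z,\mu^{u_z}):z\in K\}$.

Each $u[\varphi_j,\lambda_j]$, together with its flow, is a regularized mean-field equilibrium. Hence $(u_z,\mu^{u_z})\in\Ec_0$ for $z\in K_0$. Conversely, let $(u^k,m^k)$ be a convergent sequence of regularized mean-field equilibria with weights $\lambda'_k\downarrow0$. By \eqref{eq:near}, its limit belongs to $\Ec$, so $u^k\to u_z$ for some $z\in K$.

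If infinitely many $m_T^k$ lie in the balls $B(\nu_j,2r_j)$, then the indices $j$ tend to infinity, and $z\in K_0$. Otherwise $u^k=u[-\theta_k\tanh,\lambda_k']$ for large $k$, with $\theta_k\ge0$. No subsequence of $(\theta_k)$ is bounded, by (iii) and the purity of $u_z$. Dividing \eqref{eq:near} by $\theta_k$, we see that $u_z$ maximizes $\langle-\tanh,\Pi u\rangle$. So $z=z_*\in K_0$.
\end{proof}

\begin{Remark}
Take the hyperbolic discount function $\delta(t)=1/(1+t)$ in Theorem \ref{thm:main}. If $K$ is a disk and $K_0$ is its boundary, then $\pi_\lambda$ does not converge, and no interior equilibrium is reached along any sequence. The regularized values do not converge either, because by Lemma \ref{lm:rigid} an equilibrium is determined by its value function. If $K=K_0$ is the pseudo-arc, then every equilibrium is a vanishing-entropy limit, although no two are joined by a path of equilibria. Exponential discounting must be excluded in (c): there $E$ is the convex set of policies carried by the maximizers in a single HJB equation. The coefficients in Theorem \ref{thm:main} are smooth but not analytic, and we make no claim about analytic or generic data.
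\end{Remark}

\end{document}
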